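\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OKL}{\mathrm{OKL}}

\title{\bf An Elementary Proof of Weight Optimality in Model-Averaged Transfer Learning for Positive-Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Liao and Fang proposed a method that transfers information to a Positive-Unlabeled (PU) target sample by averaging coefficients fitted in several domains. Their main theorem states that the cross-validated weights are asymptotically optimal for the Kullback--Leibler divergence. We give a short, self-contained proof that allows the numbers of covariates and sources to diverge and requires no bound on the pseudo-true coefficients. The key step compares the PU loss with an exponential function. The exponential factors over the weights, so Doob's maximal inequality removes them one at a time. No Taylor expansion, covering number or chaining is needed. The same two lemmas give the out-of-sample and high-dimensional versions of the theorem.
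\end{abstract}

\section{Introduction}

In Positive-Unlabeled (PU) data, some instances are known to be positive and the classes of all the others are hidden. A logistic model can still be fitted through the likelihood of \citet{ward}, but a small PU sample carries little information. \citet{llf} therefore average the target estimator with estimators from $M$ source domains and choose the weights by cross-validation, a method they call TLMA-PU. Their main result, Theorem 3.1, says that under misspecification these weights are asymptotically as good as the best weights in Kullback--Leibler (KL) divergence.

The difficulty is to control the noise in the criterion uniformly over the weights. For canonical likelihoods, as in \citet{ando}, the noise is linear in the weights and only the vertices of the simplex matter. For the PU likelihood it is nonlinear.

The model averaging literature has several strategies for nonlinear noise. The first covers the simplex by small regions \citep{zou}. The second uses stochastic equicontinuity \citep{yu}. The third, which is closest to our work, bounds the noise of a Lipschitz loss by a Rademacher complexity \citep{wan}. These arguments depend on the size of the pseudo-true predictors or coefficients, and a bound on the latter is also assumed in the recent work of \citet{dcsvm}.

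The hypotheses of \citet{llf}, however, control only the \emph{negative} parts of the predictors. The positive parts may be arbitrarily large, so a tiny change in the weights can change the loss by a constant. General empirical process theory can handle this situation by combining a Vapnik--Chervonenkis (VC) dimension bound, the entropy theorem for VC classes and a chaining inequality \citep[Theorems 2.6.7 and 2.14.1]{vw}. We show that none of these is necessary. The proof rests on three observations:
\begin{itemize}
\item \textbf{Reduction to One Function}: The PU loss is built from two translates of the log-sigmoid function $h$ and is 1-Lipschitz. This disposes of the estimation errors and the folds at once.
\item \textbf{Comparison with an Exponential}: For $A\ge1$, the function $h(r)$ varies more slowly than $Ae^{-r/A}$. Large positive predictors only make the exponential smaller.
\item \textbf{One Weight at a Time}: The exponential of a weighted sum is a product, and Doob's inequality removes each factor at a constant cost.
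\end{itemize}

The individual devices are classical. The Lipschitz reduction to pseudo-true values appears in \citet{zou}. The comparison is a case of the contraction principle \citep[Theorem 4.12]{lt}. Iterating Doob's inequality over coordinates goes back to \citet{wichura} and \citet{cairoli}, and we borrow the shrunken simplex of \citet{blum}. Each device is proved in the form needed, except for Doob's inequality itself. The proofs of \citet{llf} are in a supplement that was not available to us. We use nothing from it and cannot offer a line-by-line comparison with it.

Section \ref{sec:method} recalls the method. Section \ref{sec:asym} states the main theorem and its out-of-sample version, Section \ref{sec:high} treats penalized estimators, and Section \ref{sec:conc} concludes. Complete proofs follow in the Supplement Material at the end of this article.

\section{TLMA-PU Approach}\label{sec:method}

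\subsection{Model Setup}

The target domain has index $0$ and the sources have indices $1,\dots,M$, where $M\ge1$. Domain $m$ has sample size $n_m$, and we write $n=n_0$ and $\underline n=\min_m n_m$. The target sample consists of independent pairs $(\x_i,z_i)\in\mathbb R^p\times\{0,1\}$, where $z_i=1$ marks a labeled instance.

Let $P_n$ be the empirical distribution of these pairs and $P$ the average of their laws, and let $P_nf$ and $Pf$ denote integrals over $(\x,z)$. Thus $P$ is the common law under i.i.d.\ sampling, and it is the case-control mixture when the numbers $n_L$ and $n_U$ of labeled and unlabeled instances are fixed. Put $q(\x)=P(z=1\mid\x)$.

With $\pi_1$ the proportion of positives in the target population, define $b=n_L/(\pi_1n_U)$ and
\[
h(r)=-\log(1+e^{-r}),\qquad g(r)=\log\{1+(1+b)e^r\}-\log(1+e^r).
\]
Up to a term free of the linear predictor $r$, the negative PU log-likelihood is $\ell(z,r)=-zh(r)+g(r)$. Setting $\kappa=\log(1+b)\ge0$, we can rewrite it as
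\begin{equation}\label{eq:loss}
\ell(z,r)=(1-z)h(r)-h(r+\kappa)+\kappa .
\end{equation}
The basic inequality of this article is
\begin{equation}\label{eq:key}
0<h'(r)=\frac1{1+e^r}\le\min(1,e^{-r})\le e^{-r/A}\qquad(r\in\mathbb R,\ A\ge1).
\end{equation}
In particular, for $z\in[0,1]$ the derivative of \eqref{eq:loss} is a difference of two numbers in $[0,1]$, so $\ell(z,\cdot)$ is 1-Lipschitz.

\subsection{Model-Averaged Transfer Learning Procedure}

Each domain supplies a maximum likelihood estimator $\hat\bbeta^{(m)}\in\mathbb R^p$. A source may be fully labeled, semi-supervised or PU; its likelihood plays no role below. For $\w$ in the simplex $\W=\{\w\in[0,1]^{M+1}:\sum_{m=0}^Mw_m=1\}$, let $\hat\bbeta(\w)=\sum_mw_m\hat\bbeta^{(m)}$.

The target sample is divided into a fixed number $K$ of folds $\mathcal D_1,\dots,\mathcal D_K$. Let $\hat\bbeta^{(0)}_{[k]}$ be the target estimator computed without $\mathcal D_k$, and let $\hat\bbeta_{[k]}(\w)$ be the average in which it replaces $\hat\bbeta^{(0)}$. The selected weight $\hat\w$ minimizes over $\W$ the criterion
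\[
CV(\w)=\frac1n\sum_{k=1}^K\sum_{i\in\mathcal D_k}\ell\bigl(z_i,\x_i^\top\hat\bbeta_{[k]}(\w)\bigr),
\]
from which we have dropped a term that does not depend on $\w$.

\section{Asymptotic Properties}\label{sec:asym}

All quantities, including $p$, $M$ and the distributions, may vary with the sample sizes. The letter $C$ denotes constants that do not. Suprema and infima in $\w$ are over $\W$, and $r^\pm=\max(\pm r,0)$.

\subsection{In-Sample Weight Optimality}

Let $\bbeta^{*(m)}$ be the nonrandom pseudo-true value in domain $m$. Write $\eta_m=\x^\top\bbeta^{*(m)}$ and $\eta(\w)=\sum_mw_m\eta_m$. The in-sample KL divergence and its pseudo-true counterpart are
\[
\KL(\w)=P_n\ell\bigl(q,\x^\top\hat\bbeta(\w)\bigr)+a_n,\qquad
\KL^*(\w)=P_n\ell\bigl(q,\eta(\w)\bigr)+a_n,
\]
where $a_n=P_n\{q\log(q/b)+(1-q)\log(1-q)\}$.

\begin{condition}\label{c1}
$\|\hat\bbeta^{(m)}-\bbeta^{*(m)}\|_2=O_p(p^{1/2}n_m^{-1/2})$ for $m=0,\dots,M$.
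\end{condition}

\begin{condition}\label{c2}
$\max_{i\le n}\|\x_i\|_\infty\le C$.
\end{condition}

\begin{condition}\label{c3}
$\max_mP\{h(\eta_m)^2\}\le C$.
\end{condition}

\begin{condition}\label{c4}
$\xi_n^{-1}pM^{1/2}\underline n^{-1/2}=o_p(1)$, where $\xi_n=\inf_{\w}\KL^*(\w)$.
\end{condition}

These are Conditions 1--4 of \citet{llf}, without the uniqueness of the pseudo-true values and the moment bound on $g$, neither of which we need.

Two conventions implicit in Condition \ref{c1} should be spelled out. First, the rate for the target estimator also applies to its $K$ refits, each of which uses a fixed fraction of the sample. Second, when $M\to\infty$ the condition needs some uniformity in $m$, since a statement for each fixed $m$ says nothing about $\hat\bbeta^{(M)}$. For $j=1,2$, let
\[
\delta_j=\max\Bigl\{\max_m\|\hat\bbeta^{(m)}-\bbeta^{*(m)}\|_j,\ \max_k\|\hat\bbeta_{[k]}^{(0)}-\bbeta^{*(0)}\|_j\Bigr\}.
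\]
We use Condition \ref{c1} only in the weak form
\begin{equation}\label{eq:rate}
\delta_2=O_p\bigl(p^{1/2}M^{1/2}\underline n^{-1/2}\bigr).
\end{equation}
This is immediate when $M$ is bounded or the rates hold simultaneously. It also follows when the rates hold in mean square with a common constant, by summing the squared errors.

Because $r^-\le|h(r)|\le r^-+\log2$, Condition \ref{c3} is equivalent to a second-moment bound on the negative parts $\eta_m^-$. \citet{llf} motivate it by bounded predictors, but it is much weaker. For example, it holds whenever the covariates and coefficients are nonnegative, however large the coefficients are. Condition \ref{c4} expresses the misspecification of the target model.

\begin{theorem}[\citealp{llf}, Theorem 3.1]\label{thm:in}
Under Conditions \ref{c1}--\ref{c4},
\[
\frac{\KL(\hat\w)}{\inf_{\w\in\W}\KL(\w)}\overset{p}{\to}1 .
\]
\end{theorem}

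\begin{remark}
The proof separates an estimation error of order $\delta_1$ from a noise term of order $(M/n)^{1/2}$, which does not involve $p$. If the rates in Condition \ref{c1} hold simultaneously, then $\delta_1=O_p(p\,\underline n^{-1/2})$, and the factor $pM^{1/2}$ in Condition \ref{c4} can be replaced by $p+M^{1/2}$.
\end{remark}

\subsection{Out-of-Sample Weight Optimality}

The out-of-sample divergence integrates over a new observation with law $P$, with the fitted quantities held fixed. Thus
\[
\OKL(\w)=P\ell\bigl(z,\x^\top\hat\bbeta(\w)\bigr)+a_n',\qquad
\OKL^*(\w)=P\ell\bigl(z,\eta(\w)\bigr)+a_n',
\]
where $a_n'$ is defined like $a_n$ with $P$ in place of $P_n$.

\begin{condition}\label{c5}
$\epsilon_n^{-1}pM^{1/2}\underline n^{-1/2}=o_p(1)$, where $\epsilon_n=\inf_{\w}\OKL^*(\w)$.
\end{condition}

\begin{theorem}[\citealp{llf}, Theorem 3.2]\label{thm:out}
Under Conditions \ref{c1}--\ref{c3} and \ref{c5},
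\[
\frac{\OKL(\hat\w)}{\inf_{\w\in\W}\OKL(\w)}\overset{p}{\to}1 .
\]
\end{theorem}

In both theorems $b$ may depend on the data and need not be bounded.

\section{Weight Optimality in High-Dimensional Settings}\label{sec:high}

Now let the estimators be $\ell_1$-penalized, with $p\ge2$, and let $\bar s\ge1$ bound the number of nonzero entries of each $\bbeta^{*(m)}$. We need only the following parts of Conditions 12 and 13 of \citet{llf}.

\begin{condition}\label{c6}
The coordinates of $\x_i$ are centered and sub-Gaussian with a fixed parameter $\sigma^2$.
\end{condition}

\begin{condition}\label{c7}
$\delta_1=O_p\{M\bar s(\log p/\underline n)^{1/2}\}$.
\end{condition}

Condition \ref{c7} follows from their $\ell_1$ rate under the conventions used for \eqref{eq:rate}.

\begin{theorem}[\citealp{llf}, Theorems 4.1 and 4.2]\label{thm:high}
Assume Conditions \ref{c3}, \ref{c6} and \ref{c7}, and put $r_n=\underline n^{-1/2}M\bar s\log p$. The conclusion of Theorem \ref{thm:in} holds if $r_n/\xi_n=o_p(1)$, and that of Theorem \ref{thm:out} holds if $r_n/\epsilon_n=o_p(1)$.
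\end{theorem}

\section{Conclusion}\label{sec:conc}

All four optimality theorems for TLMA-PU follow from the Lipschitz property of the loss and one elementary bound on the noise. The non-convexity of the likelihood plays no role, and the dimension enters only through the errors of the candidate estimators. The convergence of the weights under a correctly specified target model \citep[Theorems 3.3 and 4.3]{llf} is a separate question with different hypotheses, and we have not treated it.

\section*{Supplement Material}

\subsection*{S.1\quad Two Lemmas}

We use Doob's inequality \citep[Chapter VII]{doob}: a nonnegative submartingale $Z_1,\dots,Z_N$ satisfies $E\max_kZ_k^2\le4EZ_N^2$. Throughout, $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs, independent of everything else.

The point of the first lemma is that its right-hand side does not depend on the vectors $\ba_i$.

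\begin{lemma}\label{lem:doob}
For any fixed $u_i\in\mathbb R$, $A_i\ge1$ and $\ba_i\in[0,\infty)^d$,
\[
E\sup_{\bt\in[0,\infty)^d}\exp\Bigl\{\sum_{i=1}^n\varepsilon_iu_ih(\ba_i^\top\bt-A_i)\Bigr\}\le4^d\prod_{i=1}^n\cosh(eu_iA_i).
\]
\end{lemma}

\begin{proof}
Discarding zero terms and using the symmetry of the signs, we may assume $u_i<0$. By continuity and monotone convergence, we may restrict $\bt$ to $G^d$, where $G\subset[0,\infty)$ is finite and contains $0$.

\emph{Step 1: replace $h$ by an exponential.} With $r=\ba_i^\top\bt-A_i$, put
\[
f_i(\bt)=u_ih(r),\qquad F_i(\bt)=|u_i|A_ie^{-r/A_i},\qquad D=F_i-f_i .
\]
By \eqref{eq:key}, $f_i$ is strictly decreasing in $r$ and $D$ is nonincreasing in $r$. Both tend to $0$ as $r\to\infty$, so both are nonnegative. We claim that every positive function $Q$ on $G^d$ satisfies
\begin{equation}\label{eq:contract}
\max Qe^{f_i}+\max Qe^{-f_i}\le\max Qe^{F_i}+\max Qe^{-F_i}.
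\end{equation}
Let the two maxima on the left be $\alpha\ge\alpha'$, attained at $\bt$ and $\bt'$ respectively. Maximality gives $e^{2f_i(\bt)}\ge\alpha/\alpha'\ge e^{2f_i(\bt')}$, and hence $D(\bt)\ge D(\bt')\ge0$. The right side of \eqref{eq:contract} is therefore at least
\[
\alpha e^{D(\bt)}+\alpha'e^{-D(\bt')}\ge\alpha+\alpha'+\alpha D(\bt)-\alpha'D(\bt')\ge\alpha+\alpha'.
\]
Now condition on all signs but $\varepsilon_i$, and take $Q$ to be the exponential of the sum of the other terms. By \eqref{eq:contract}, replacing $f_i$ by $F_i$ does not decrease the expectation in the lemma. We make this replacement for $i=1,\dots,n$ in turn.

\emph{Step 2: remove the coordinates.} Let $c_i=e|u_i|A_i$, take independent exponential variables $U_{ij}$ with mean $A_i$, and set
\[
X(\bt)=\sum_{i=1}^n\varepsilon_ic_i\prod_{j=1}^d\mathbf 1\{U_{ij}\ge a_{ij}t_j\}.
\]
Then $\sum_i\varepsilon_iF_i(\bt)=E_UX(\bt)$. By Jensen's inequality, it suffices to bound $E_\varepsilon\max_{\bt}e^{X(\bt)}$ for each fixed $U$.

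As $t_1$ decreases through $G$, the set $\{i:U_{i1}\ge a_{i1}t_1\}$ grows. In the filtration generated by the signs indexed by this set, $X(\bt)$ is a martingale for every choice of $t_2,\dots,t_d$. Hence $\max_{t_2,\dots,t_d}e^{X(\bt)/2}$ is a submartingale, and Doob's inequality gives
\[
E_\varepsilon\max_{\bt}e^{X(\bt)}\le4E_\varepsilon\max_{\bt:\,t_1=0}e^{X(\bt)}.
\]
Repeating this for $t_2,\dots,t_d$ yields the bound $4^dE_\varepsilon e^{X(\boldsymbol 0)}=4^d\prod_i\cosh c_i$.
\end{proof}

\begin{lemma}\label{lem:noise}
Suppose $V^2=\max_mP\{(1+2\eta_m^-)^2\}$ is finite, and let $u(\x,z)$ be a fixed measurable function with $|u|\le1$. Then
\[
E\sup_{\w\in\W,\ \tau\ge0}\bigl|(P_n-P)\{u\,h(\eta(\w)+\tau)\}\bigr|\le36V\sqrt{\frac{M+1}n}.
\]
\end{lemma}

\begin{proof}
A subscript $i$ denotes evaluation at $(\x_i,z_i)$. Put
\[
S(\w)=\sup_{\tau\ge0}\Bigl|\sum_i\varepsilon_iu_ih(\eta_i(\w)+\tau)\Bigr| .
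\]
The left side of the lemma is at most $(2/n)E\sup_{\w}S(\w)$. This is the usual symmetrization: replace $P$ by an independent copy of $P_n$ using Jensen's inequality, swap each observation with its copy when $\varepsilon_i=-1$, and apply the triangle inequality. Now fix the data and define
\[
J=M+1,\qquad \lambda=V^{-1}\sqrt{J/n},\qquad Y_m=\sum_i\log\cosh\{\lambda(1+2\eta_{im}^-)\}.
\]

For $\bv\in\W$, let $A_i=\sum_mv_m(1+2\eta_{im}^-)\ge1$. If $\w\le2\bv$ coordinatewise, then
\[
\eta_i(\w)+\tau=\sum_mw_m\eta_{im}^++\sum_m(2v_m-w_m)\eta_{im}^-+(1+\tau)-A_i
\]
has the form required in Lemma \ref{lem:doob}, with $\bt=(\w,2\bv-\w,1+\tau)$ and $d=2M+3$. Apply that lemma with the multipliers $\lambda u_i/e$ and with their negatives. Since $\log\cosh$ is convex,
\begin{equation}\label{eq:local}
E_\varepsilon\sup_{\w\le2\bv}e^{\lambda S(\w)/e}\le2\cdot4^{2M+3}\prod_i\cosh(\lambda A_i)\le2^{4M+7}e^{\max_mY_m}.
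\end{equation}

Next draw $\bv$ uniformly from $\W$. For each $\w\in\W$, the set $\{\bv\in\W:\w\le2\bv\}=(\w+\W)/2$ is a copy of the simplex at half scale, so it has probability $2^{-M}$. Consequently
\[
\sup_{\w}e^{\lambda S(\w)/e}\le2^ME_{\bv}\sup_{\w\le2\bv}e^{\lambda S(\w)/e}.
\]
Combining this with \eqref{eq:local} and Jensen's inequality, we obtain
\[
(\lambda/e)E_\varepsilon\sup_{\w}S(\w)\le(5M+7)\log2+\max_mY_m\le5J+\max_mY_m .
\]

Finally, average over the data. From $0\le\log\cosh y\le\min(y^2/2,|y|)$ and independence, we have $EY_m\le J/2$ and $\operatorname{Var}Y_m\le J$. Hence
\[
E\max_mY_m\le\max_mEY_m+\Bigl(\sum_m\operatorname{Var}Y_m\Bigr)^{1/2}\le\frac{3J}2 .
\]
Thus $(2/n)E\sup_{\w}S(\w)\le13eJ/(\lambda n)\le36V\sqrt{J/n}$.
\end{proof}

\subsection*{S.2\quad Proof of Theorem \ref{thm:in}}

Put $r_n=pM^{1/2}\underline n^{-1/2}$ and $CV^*(\w)=P_n\ell(z,\eta(\w))$. The loss is 1-Lipschitz and the weights are nonnegative with sum one, so
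\begin{equation}\label{eq:lip}
\sup_{\w}|CV-CV^*|+\sup_{\w}|\KL-\KL^*|\le2\delta_1P_n\|\x\|_\infty=O_p(r_n).
\end{equation}
The last step uses $\delta_1\le p^{1/2}\delta_2$, \eqref{eq:rate} and Condition \ref{c2}. Since $q-z$ has conditional mean zero given $\x$ under $P$,
\begin{equation}\label{eq:noise}
CV^*(\w)+a_n-\KL^*(\w)=(P_n-P)\{(q-z)h(\eta(\w))\}.
\end{equation}
Condition \ref{c3} gives $V\le C$, so by Lemma \ref{lem:noise} and Markov's inequality this is $O_p\{(M/n)^{1/2}\}$ uniformly in $\w$. Therefore
\[
\Delta:=\sup_{\w}|CV+a_n-\KL|+\sup_{\w}|\KL-\KL^*|=O_p(r_n),
\]
and $\Delta/\xi_n\overset{p}{\to}0$ by Condition \ref{c4}. As $\hat\w$ minimizes $CV$, we have $\KL(\hat\w)\le\inf_{\w}\KL(\w)+2\Delta$. Also $\inf_{\w}\KL(\w)\ge\xi_n-\Delta$. On the event $\Delta<\xi_n$, whose probability tends to one,
\[
0\le\frac{\KL(\hat\w)}{\inf_{\w}\KL(\w)}-1\le\frac{2\Delta}{\xi_n-\Delta},
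\]
and the right side tends to zero in probability.\qed

\subsection*{S.3\quad Proof of Theorem \ref{thm:out}}

The Lipschitz property gives $\sup_{\w}|\OKL-\OKL^*|\le\delta_1P\|\x\|_\infty=O_p(r_n)$. By \eqref{eq:loss}, the identity \eqref{eq:noise} becomes
\[
CV^*(\w)+a_n'-\OKL^*(\w)=(P_n-P)\{(1-z)h(\eta(\w))\}-(P_n-P)\,h(\eta(\w)+\kappa).
\]
Lemma \ref{lem:noise} bounds both terms, even when $\kappa$ is random, because it is uniform in $\tau\ge0$. The rest of Section S.2 applies with $\OKL$, $a_n'$ and $\epsilon_n$ in place of $\KL$, $a_n$ and $\xi_n$.\qed

\subsection*{S.4\quad Proof of Theorem \ref{thm:high}}

Conditions \ref{c1} and \ref{c2} were used above only to show that $\delta_1P_n\|\x\|_\infty$ and $\delta_1P\|\x\|_\infty$ are $O_p(r_n)$. Under Condition \ref{c6}, Jensen's inequality gives, for every $s>0$,
\[
\exp(sP\|\x\|_\infty)\le\sum_{j=1}^pP(e^{sx_j}+e^{-sx_j})\le2p\,e^{s^2\sigma^2/2}.
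\]
Optimizing over $s$ gives $P\|\x\|_\infty\le\sigma\{2\log(2p)\}^{1/2}$, and then $P_n\|\x\|_\infty=O_p\{(\log p)^{1/2}\}$ by Markov's inequality. By Condition \ref{c7}, both products are $O_p(r_n)$ with $r_n=\underline n^{-1/2}M\bar s\log p$. Since also $(M/n)^{1/2}=O(r_n)$, Sections S.2 and S.3 apply with this $r_n$.\qed

\end{document}
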